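# The Statistical Price of Sampling a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based approximate regularization (SAR) replaces a derivative penalty by an average of $N$ random finite differences. We determine what this replacement costs in least-squares regression. Let $\ell$ be the leverage score of one random finite difference. For every $\gamma\in(0,1)$, the SAR estimator satisfies an oracle inequality with leading constant one, in which sampling adds $\mathbb E[\ell e^{-(1-\gamma)N/\ell}]$ to the effective dimension. The inequality holds for all $N$ and all derivative orders, and requires only second moments of the features and their differences. For every law of $\ell$, we show that no estimator can do better in the worst case than the same expression with $\gamma=0$. The main tool is a matrix Chernoff inequality for unbounded summands that counts small eigenvalues.

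## 1. Introduction

Penalizing derivatives is a classical way to keep a regression estimate from fitting noise (Wahba, 1990). For most feature maps the integrals that define such a penalty have no closed form, so they are estimated at random points. Bachman, Farahmand & Precup (2014) developed this approach under the name sample-based approximate regularization. It also appears in semi-supervised learning (Cabannes et al., 2021) and in physics-informed regression (Brogat-Motte et al., 2026).

The guarantees in these works rely on the sampled penalty controlling every direction of the parameter space. The main theorem of Bachman et al. divides by the smallest eigenvalue of the sampled penalty matrix. It therefore says nothing if even one function, such as a constant, goes unpenalized. The two later analyses require the sampled quadratic form to approximate its mean spectrally, which ties the number of sampled points to a uniform bound on their influence.

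Regression needs less than this, because a poorly penalized direction costs only one degree of freedom. In this paper we count such directions. Their number is governed by the whole distribution of the leverage score $\ell$ of a sampled point, through
$$U(N)=\mathbb E\big[\ell\,e^{-N/\ell}\big].$$
The resulting oracle inequality improves Theorem 1 of Bachman et al. term by term, and remains informative when spectral approximation fails. A minimax lower bound shows that $U$ is the right quantity, up to the constant in its exponent being arbitrarily close to one.

We describe the penalties (Section 2) and the estimator (Section 3), state the results (Section 4), and work out examples (Section 5).

## 2. Derivative-based regularizers

Let $\phi:\mathbb R^d\to\mathbb R^p$ be a measurable feature map and let $f_w=\phi^\top w$. A *probe* is a random matrix $V$ with $p$ rows and $\mathbb E\|V\|_F^2<\infty$. It defines
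$$\Sigma_\varepsilon=\mathbb E[VV^\top],\qquad J_\varepsilon(f_w)=w^\top\Sigma_\varepsilon w,\qquad J_\infty(f_w)=\operatorname{ess\,sup}\|V^\top w\|^2 .$$

For SAR of order $k$ with step $\varepsilon$, one draws a point $X'\sim\nu$ and a unit direction $S$, which may depend on $X'$, and sets
$$V=\varepsilon^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\phi(X'+j\varepsilon S). \tag{1}$$
The theory of Bachman et al. covers a first-order variant, in which $V$ has the $d$ columns
$$\frac{\phi(X'+\varepsilon e_i)-\phi(X'-\varepsilon e_i)}{2\varepsilon},\qquad i=1,\dots,d. \tag{2}$$
In that case $J_\varepsilon(f)$ approximates $J(f)=\int\|\nabla f\|^2d\nu$. Our upper bounds hold for any probe, including random steps, combinations of several orders, and exact derivatives.

## 3. The SAR Estimator

### 3.1. Regression with a sampled penalty

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d., with $X\sim\mu$, $|Y|\le L$ and $\mathbb E\|\phi(X)\|^2<\infty$. Write $f^*(x)=\mathbb E[Y\mid X=x]$, and let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm. From i.i.d. probes $V_1,\dots,V_N$, independent of the data, form $\tilde\Sigma_N=\frac1N\sum_iV_iV_i^\top$. The estimator is
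$$\hat f_n=\beta_Lf_{\bar w},\qquad \bar w\in\operatorname*{argmin}_w\ \frac1n\sum_{i=1}^n(f_w(X_i)-Y_i)^2+w^\top(\Gamma+\lambda\tilde\Sigma_N)w .$$
Here $\beta_L$ truncates to $[-L,L]$, $\lambda>0$, and $\Gamma\succeq0$ is an optional deterministic penalty. Any measurable choice of minimizer is allowed. With $\Gamma=0$ and the probe (2), this is the estimator analyzed by Bachman et al.

### 3.2. Two notions of dimension

Put $C=\mathbb E[\phi(X)\phi(X)^\top]$ and $B=C+\Gamma+\lambda\Sigma_\varepsilon$, and let $B^+$ be the pseudoinverse of $B$. The effective dimension of the unsampled problem and the leverage score of a probe are
$$\mathrm{df}=\operatorname{tr}(CB^+),\qquad \ell=\lambda\operatorname{tr}(V^\top B^+V).$$
For $s>0$ define the *uncovered dimension*
$$U(s)=\mathbb E\big[\ell\,e^{-s/\ell}\big], \tag{3}$$
where the integrand is zero at $\ell=0$. The integrand increases with $\ell$. Since $\mathbb E\ell\le p$, we always have $U(s)\le p$, and $U(s)\to0$ as $s\to\infty$.

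The name comes from coupon collecting. Suppose that $V$ is the $j$-th coordinate vector with probability $\pi_j>0$. As $\lambda\to\infty$ its leverage tends to $1/\pi_j$, and $U(N)$ tends to $\sum_je^{-N\pi_j}$. This is essentially the expected number of coordinates that no probe touches.

## 4. Theoretical Analysis

We first give the oracle inequality (Theorem 1), then the matrix inequality behind it (Theorem 2), and finally the lower bound (Theorem 3). Appendix A contains the proofs. Let $\mathcal W_L=\{w:|f_w|\le L\ \ \mu\text{-a.s.}\}$.

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $c_\gamma$, depending only on $\gamma$, such that the following holds. Let $n,N\ge1$, $\delta\in(0,1)$ and $t=\log(3/\delta)$. With probability at least $1-\delta$,*
$$
\begin{aligned}
\|\hat f_n-f^*\|_\mu^2\le{}&\inf_{w\in\mathcal W_L}\Bigg\{\|f_w-f^*\|_\mu^2+w^\top\Gamma w+\lambda\bigg(\sqrt{J_\varepsilon(f_w)}+\sqrt{\frac{tJ_\infty(f_w)}{2N}}\bigg)^2\Bigg\}\\
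&+c_\gamma L^2\,\frac{\mathrm{df}+U\big((1-\gamma)N\big)+t}{n}.
\end{aligned}\tag{4}
$$
*The same holds with $\mathrm{df}+U((1-\gamma)N)$ replaced by $\widetilde{\mathrm{df}}=\operatorname{tr}[C(C+\Gamma+\lambda\tilde\Sigma_N)^+]$. Moreover,*
$$\mathbb E\|\hat f_n-f^*\|_\mu^2\le\inf_{w\in\mathcal W_L}\big\{\|f_w-f^*\|_\mu^2+w^\top\Gamma w+\lambda J_\varepsilon(f_w)\big\}+c_\gamma L^2\frac{\mathrm{df}+U((1-\gamma)N)+1}{n}. \tag{5}$$

For comparison, take $\Gamma=0$ and the probe (2). Let $\|\phi\|\le R$, let $D_j=\max_i\sup_x\|\partial_i^j\phi(x)\|$, and put $b_\varepsilon=\frac{\varepsilon^2}{6}D_3(2D_1+\frac{\varepsilon^2}6D_3)$. Theorem 1 of Bachman et al., whose proof takes $L\ge1$, bounds the same error by
$$
\begin{aligned}
&\min_{\|f_w\|_\infty\le L}\Big\{4\|f_w-f^*\|_\mu^2+4\lambda J(f_w)+\lambda d\|w\|^2\Big(\frac{16D_1^2t}{3N}+2b_\varepsilon\Big)\Big\}\\
&\qquad+\frac{c_1L^6R^2\log(nL)}{n\lambda\,\lambda_{\min}(\tilde\Sigma_N)}+\frac{c_2L^4\log(1/\delta)}n .
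\end{aligned}
$$
Their Lemma 4 gives $J_\varepsilon(f_w)\le J(f_w)+d\|w\|^2b_\varepsilon$, and the mean value theorem gives $J_\infty(f_w)\le dD_1^2\|w\|^2$. So the expression in braces in (4) is at most
$$\|f_w-f^*\|_\mu^2+2\lambda J(f_w)+\lambda d\|w\|^2\big(D_1^2t/N+2b_\varepsilon\big).$$
Also $\widetilde{\mathrm{df}}\le R^2/(\lambda\lambda_{\min}(\tilde\Sigma_N))$. Hence Theorem 1 recovers their bound with leading constant $1$ in place of $4$, with no $\log(nL)$, and with $L^2$ in place of $L^6$ and $L^4$.

The main gain is the remainder in (4). It is deterministic, involves no smallest eigenvalue, and places no condition on $N$. In the expectation bound (5), $N$ enters only through $U$.

**Remark 1.** Comparing $J_\varepsilon$ with an exact penalty needs no extra derivatives. For the probe (1) and $f_w\in C^k$, the number $V^\top w$ is the average of $\partial_S^kf_w(X'+\varepsilon TS)$ over $T$, a sum of $k$ independent uniform variables on $[0,1]$. By Jensen's inequality, $J_\varepsilon(f_w)$ is at most the exact penalty of order $k$ for the shifted point $X'+\varepsilon TS$.

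**Remark 2.** The bounds (4) and (5) extend to features in a separable Hilbert space when $\Gamma=\rho I$ with $\rho>0$. Apply them on increasing finite-dimensional subspaces that contain the comparator and have dense union. By (8) below, restriction can only decrease $\mathrm{df}$ and $\ell$. The restricted minimizers converge in norm by strong convexity, so the bounds pass to the limit.

The next result concerns the sampled matrix alone.

**Theorem 2** (Number of small eigenvalues). *Let $W_1,\dots,W_N$ be independent copies of a random positive semidefinite matrix $W$ with $\mathbb EW\preceq I$. Define $U$ by (3) with $\ell=\operatorname{tr}W$. Fix $\eta\in(0,1)$ and*
$$0<a<a_\eta:=1-\eta+\eta\log\eta .$$
*Let $K$ be the number of eigenvalues smaller than $\eta$ of*
$$M=I-\mathbb EW+\frac1N\sum_{i=1}^NW_i .$$
*There is a constant $c$, depending only on $\eta$ and $a$, such that for all $t\ge1$,*
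$$\mathbb EK\le c\,U(aN),\qquad \mathbb P\big\{K>c\,(U(aN)+t)\big\}\le4e^{-t}.$$

The exponent $a_\eta$ is that of the scalar Poisson lower tail. If $\ell\le\kappa$, the first inequality gives $\mathbb P\{\lambda_{\min}(M)<\eta\}\le c\,(\mathbb E\ell)e^{-aN/\kappa}$, which has the form of the usual matrix Chernoff bound. Theorem 2 needs no such $\kappa$, since each summand is charged at its own leverage.

We now show that the remainder in (4) cannot be avoided by changing the estimator.

**Theorem 3** (Lower bound for every leverage law). *There is a universal $c>0$ with the following property. Let $\ell^\circ\ge0$ be any integrable random variable, and let $U^\circ$ be its uncovered dimension. Let $n,N,d_0\ge1$ be integers, let $L,\lambda,\varepsilon>0$, and let $\delta\in(0,1/24]$. There exist $\phi$, $\mu$ and a finite family of problems, with $\Gamma=0$ and first-order probes (1), in each of which*

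- *$f^*=f_w$ for some $w\in\mathcal W_L$ with $J_\infty(f_w)=0$;*
- *$\mathrm{df}\le2d_0$, and $\ell$ is stochastically dominated by $\ell^\circ$.*

*For any estimator $\hat f$ computed from the $n$ labelled examples and the $N$ sampled points and directions, some problem in the family satisfies*
$$\mathbb P\bigg\{\|\hat f-f^*\|_\mu^2\ge cL^2\min\Big(1,\frac{d_0+U^\circ(N)+\log(1/\delta)}n\Big)\bigg\}\ge\delta . \tag{6}$$

The estimator in Theorem 3 may know $\phi$, $\mu$ and the whole family. It sees the actual sampler only through the $N$ draws, as happens when probes come from unlabelled data. On these problems the infimum in (4) is zero, so with probability at least $1-\delta$ the SAR error is at most a $\gamma$-dependent multiple of
$$L^2\min\Big(1,\frac{d_0+U^\circ((1-\gamma)N)+\log(1/\delta)}n\Big). \tag{7}$$
Thus SAR with $\lceil N/(1-\gamma)\rceil$ probes matches, in the worst case and up to a constant, every procedure that uses $N$ probes. Whenever $U^\circ(N/2)=O(U^\circ(N))$, the bounds (6) and (7) agree at the same $N$.

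We close the section with the nearest earlier results. For kernel features and $\Gamma=\rho I$, Brogat-Motte et al. (2026) prove an effective-dimension bound for a sampled differential penalty. They assume bounded features and probes, a well-specified model, and, in our notation, $N\ge36(\lambda/\rho)\log(2N/\delta)$. They also allow noisy nonzero derivative targets, which we do not treat. Cabannes et al. (2021) likewise work on an event of spectral approximation. Doumèche (2026) obtains minimax rates when a differential penalty is known exactly. For deterministic penalties, Mourtada et al. (2022; 2023) prove sharp bounds in expectation for truncated least squares and ridge regression. Their 2022 paper also shows that truncated least squares can fail with constant probability against unbounded comparators, which is why (4) keeps the restriction to $\mathcal W_L$.

On the matrix side, the Chernoff bounds of Tropp (2012), Gittens & Tropp (2011) and Huang (2018) treat extreme eigenvalues, interior eigenvalues and sums of eigenvalues, using uniform bounds on the summands. Srivastava & Vershynin (2013) and Koltchinskii & Mendelson (2015) replace boundedness by moment or small-ball conditions on all one-dimensional marginals. Theorem 2 uses neither kind of hypothesis.

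## 5. Examples

### 5.1. Bounded and heavy-tailed leverage

If $\ell\le\kappa$, then $U(N)\le(\mathbb E\ell)e^{-N/\kappa}$, so the cost of sampling in (5) is exponentially small in $N$. If only $\mathbb E\ell^2<\infty$, the inequality $xe^{-x}\le1/e$ gives $U(N)\le\mathbb E\ell^2/(eN)$.

### 5.2. Polynomial features

Using the distribution of $\ell$ in place of its supremum can save much more than a logarithm.

**Corollary 4.** *Let the features span the univariate polynomials of degree less than $p$. Use the probe (1) with $X'$ uniform on $[-1,1]$ and $S=1$. For all $k,\varepsilon,\lambda,\Gamma$ and $\mu$, we have $U(s)\le2\pi p^2/s$. In particular, the remainder in (4) can be taken to be*
$$cL^2\,\frac{\mathrm{df}+p^2/N+t}{n}$$
*with a universal constant $c$.*

So $N\ge p^2/\mathrm{df}$ probes give the remainder of the unsampled penalty, up to a constant. The standard stability condition for polynomials at uniform random points asks for $N$ of order $p^2\log p$ (Cohen et al., 2013).

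Spectral approximation does fail below $p^2$. Take exact first derivatives, $\Gamma=0$ and $\mu=\nu$. Let $f=\sum_{j<p}(2j+1)P_j$, where $P_j$ are the Legendre polynomials. Then $f(1)^2=p^2\|f\|_\nu^2$. Together with $f(1)^2\le\|f\|_\nu^2+4\|f\|_\nu\|f'\|_\nu$, this gives
$$J(f)\ge(p^2-1)^2\|f\|_\nu^2/16 .$$
On the other hand, Legendre's equation gives $\int(1-x^2)f'^2d\nu\le p^2\|f\|_\nu^2$. With probability at least $1-\alpha$, every sampled point satisfies $1-X'^2>\alpha/N$. By Markov's inequality, the sampled penalty of $f$ is then at most $Np^2\|f\|_\nu^2/\alpha^2$ with probability at least $1-2\alpha$. Therefore, if $N=o(p^2)$ and $\lambda p^4\to\infty$, the smallest eigenvalue of $B^{-1/2}(C+\lambda\tilde\Sigma_N)B^{-1/2}$ tends to zero in probability.

## 6. Discussion

Bachman et al. asked for an analysis of higher-order SAR and of the influence of the point and direction samplers. Theorem 1 covers all orders. It shows that, beyond the mean penalty they define, the samplers affect the remainder only through the law of one scalar. Theorem 3 shows that this law cannot be used more efficiently, apart from the factor $1-\gamma$.

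We do not know whether Theorem 1 holds with $\gamma=0$. The lower bound is a worst case over problems with a prescribed leverage law, and an individual problem may be easier. We also make no optimality claim for the term involving $J_\infty$ in (4).

## A. Proofs

We use two facts about positive semidefinite matrices. First, for $v$ in the range of $A$,
$$v^\top A^+v=\sup_u\frac{(u^\top v)^2}{u^\top Au}\qquad(0/0=0). \tag{8}$$
This quantity is therefore nonincreasing in $A$ and invariant under changes of coordinates. It applies to random vectors, since a random vector lies almost surely in the range of its second-moment matrix.

Second, if $0\preceq C\preceq M$ and $M$ has $K$ eigenvalues below $\eta$, then
$$\operatorname{tr}(CM^+)\le K+\operatorname{tr}(C)/\eta . \tag{9}$$
Indeed, a unit eigenvector $u$ of $M$ with eigenvalue $m>0$ contributes $u^\top Cu/m\le1$ to the trace.

We begin with deterministic penalties. This step combines known ideas: offset processes (Liang et al., 2015), leverage scores computed from half of a sample (Cohen et al., 2015), and a forward and a reverse martingale as in Aden-Ali et al. (2023).

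Fix $\Lambda\succeq0$ and put $\mathcal D=\operatorname{tr}[C(C+\Lambda)^+]$. For $A\succeq0$ define
$$\tau_A(x)=\sup_u\frac{f_u(x)^2}{u^\top Au+f_u(x)^2}\in[0,1].$$

**Lemma 5.** *Let $\phi_i=\phi(X_i)$ and $A_m=\frac n2\Lambda+\sum_{i\le m}\phi_i\phi_i^\top$, where $1\le m\le n$. With probability at least $1-3e^{-t}$,*
$$m\int\tau_{A_m}d\mu\le40\mathcal D+16t .$$

*Proof.* Let $G_i=\sum_{j\le i}\phi_j\phi_j^\top$ and $\mathcal D_i=\operatorname{tr}(G_iA_i^+)$. For any $\Lambda'\succeq0$, the map $G\mapsto\operatorname{tr}[G(G+\Lambda')^+]$ is nondecreasing, because it is the limit as $s\downarrow0$ of $p-\operatorname{tr}[(\Lambda'+sI)(G+\Lambda'+sI)^{-1}]$. Thus $\mathcal D_i\le\mathcal D_m$ for $i\le m$.

Replacing $G_m$ by $G_m+\frac n2C$ and using (8) gives
$$\mathcal D_m\le\mathcal D+\sum_{i\le m}\min\Big\{1,\frac2n\phi_i^\top(C+\Lambda)^+\phi_i\Big\}.$$
The sum has mean at most $2\mathcal D$. By Lemma 9, $\mathcal D_m\le5\mathcal D+t$ with probability at least $1-e^{-t}$.

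Let $\zeta_i=\phi_i^\top A_i^+\phi_i=\tau_{A_{i-1}}(X_i)$. The sums below run over $m/2<i\le m$. Given the unordered sample $\{X_1,\dots,X_i\}$ and the points $X_{i+1},\dots,X_m$, exchangeability shows that $\zeta_i$ has mean $\mathcal D_i/i$. Since $\sum1/i\le1$, Lemma 9 in reverse time gives $\sum\zeta_i\le2\mathcal D_m+t$ with probability at least $1-e^{-t}$.

Given $X_1,\dots,X_{i-1}$, the mean of $\zeta_i$ is $\int\tau_{A_{i-1}}d\mu\ge\int\tau_{A_m}d\mu$. Lemma 9 in forward time gives $\frac m2\int\tau_{A_m}d\mu\le2\sum\zeta_i+2t$ with probability at least $1-e^{-t}$. Combining the three bounds proves the claim. $\square$

**Proposition 6.** *Let $\bar w$ minimize $\frac1n\sum_i(f_w(X_i)-Y_i)^2+w^\top\Lambda w$. Fix $w_0\in\mathcal W_L$ and $t\ge1$. With probability at least $1-10e^{-t}$,*
$$\|\beta_Lf_{\bar w}-f^*\|_\mu^2\le\|f_{w_0}-f^*\|_\mu^2+w_0^\top\Lambda w_0+cL^2(\mathcal D+t)/n,$$
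*where $c$ is universal.*

*Proof.* Rescale so that $L=1$. The left side is at most $4$, so we may assume $n\ge2$. Write $P$ and $P_n$ for the population and empirical means. For $u\in\mathbb R^p$ put
$$h_u=\beta_1f_{w_0+u}-f_{w_0},\qquad g_u=(f_{w_0}+h_u-Y)^2-(f_{w_0}-Y)^2,\qquad q_u=g_u+\tfrac12h_u^2 .$$
Almost surely, $|h_u|\le\min(|f_u|,2)$ and $|q_u|\le6|h_u|\le12$. Moreover $q_u(X,Y)$ is a $6$-Lipschitz function of $f_u(X)$ that vanishes at zero. The difference between the two squared errors in the statement is $Pg_u$ at $u=\bar w-w_0$.

*Reduction to two half-samples.* The objective is quadratic, so its value at $w_0$ exceeds its minimum by $P_nf_u^2+u^\top\Lambda u$. Truncation does not increase the loss, and $\bar w^\top\Lambda\bar w\ge0$. Hence
$$P_ng_u+P_nf_u^2+u^\top\Lambda u\le w_0^\top\Lambda w_0 .$$
Using $h_u^2\le f_u^2$, we obtain
$$Pg_u-w_0^\top\Lambda w_0\le(P-P_n)q_u-\tfrac12Ph_u^2-\tfrac12\big(P_nf_u^2+u^\top\Lambda u\big). \tag{10}$$
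Split the indices into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a half $H$, put
$$A=\tfrac n2\Lambda+\sum_{i\notin H}\phi_i\phi_i^\top,\qquad v(u)=|H|\,Ph_u^2+u^\top Au,\qquad Z_u=\sum_{i\in H}\big(Pq_u-q_u(X_i,Y_i)\big).$$
Then $n$ times the right side of (10) is the sum over both halves of $Z_u-v(u)/2$.

*Bounding one half.* Condition on the data outside $H$. Put $T=|H|\int\tau_Ad\mu$ and $Z(r)=\sup_{v(u)\le r}Z_u$. By continuity, this supremum may be taken over a countable set.

The expected number of $i\in H$ with $\tau_A(X_i)>1/2$ is at most $2T$. For every other $i\in H$, we have $f_u(X_i)^2\le2\tau_A(X_i)\,u^\top Au$ for all $u$. So $\phi_i$ is in the range of $A$, and $\phi_i^\top A^+\phi_i\le2\tau_A(X_i)$. Symmetrization, contraction on these indices (Lemma 11), and Cauchy–Schwarz give
$$\mathbb EZ(r)\le48T+12\sqrt{2rT}.$$
If $v(u)\le r$, the variances of the terms of $Z_u$ sum to at most $36r$. By Lemma 10, there is a universal $c_0$ such that, with probability at least $1-e^{-s}$,
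$$Z(r)\le2\mathbb EZ(r)+\sqrt{72rs}+32s\le r/8+c_0(T+s).$$

Apply this with $r_j=2^{j+3}c_0(T+t)$ and $s=t+j$, for $j\ge0$. With probability at least $1-2e^{-t}$, we get $Z(r_j)\le r_j/4$ for all $j$. On this event $Z_u-v(u)/2\le0$ whenever $r_{j-1}<v(u)\le r_j$ for some $j\ge1$. Therefore
$$\sup_u\{Z_u-v(u)/2\}\le r_0/4=2c_0(T+t).$$
Finally $|H|\le2(n-|H|)$, so Lemma 5 gives $T\le80\mathcal D+32t$ with probability at least $1-3e^{-t}$. A union bound over both halves completes the proof. $\square$

**Proof of Theorem 1.** We use Theorem 2, which is proved independently below. Since $a_\eta\to1$ as $\eta\to0$, we can choose $\eta$, depending only on $\gamma$, with $a_\eta>a:=1-\gamma$.

Restrict to the range of $B$, which almost surely contains all features and probes, and change coordinates so that $B=I$. By (8), this preserves $\mathrm{df}$, $\widetilde{\mathrm{df}}$ and $\ell$. Put $W_i=\lambda V_iV_i^\top$. Then
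$$\operatorname{tr}W=\ell,\qquad\operatorname{tr}C=\mathrm{df},\qquad C+\Gamma+\lambda\tilde\Sigma_N=I-\mathbb EW+\frac1N\sum_iW_i .$$
By (9), $\widetilde{\mathrm{df}}\le\mathrm{df}/\eta+K$, with $K$ as in Theorem 2.

Fix $w\in\mathcal W_L$ within $L^2/n$ of the infimum in (4). Each of the following holds with probability at least $1-\delta/3$.

1. By Theorem 2 at level $t+\log4$, we have $K\le c_\gamma'(U(aN)+t)$.
2. The variables $\|V_i^\top w\|^2$ lie in $[0,J_\infty]$ and have variance at most $J_\infty J_\varepsilon$. By Bernstein's inequality,
$$w^\top\tilde\Sigma_Nw\le J_\varepsilon+\sqrt{\frac{2tJ_\infty J_\varepsilon}N}+\frac{tJ_\infty}{3N}\le\Big(\sqrt{J_\varepsilon}+\sqrt{\frac{tJ_\infty}{2N}}\Big)^2 .$$
3. Conditionally on the probes, Proposition 6 holds at level $t+\log10$, with $\Lambda=\Gamma+\lambda\tilde\Sigma_N$ and $\mathcal D=\widetilde{\mathrm{df}}$.

Since $t>1$, these give (4). The last two alone give the version with $\widetilde{\mathrm{df}}$. For (5), integrate the tail bound of Proposition 6 conditionally on the probes, and then use $\mathbb E\tilde\Sigma_N=\Sigma_\varepsilon$ and $\mathbb EK\le cU(aN)$. $\square$

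The usual matrix Laplace method uses one exponent $\theta$, dictated by the largest summand. To prove Theorem 2 we reveal the summands in decreasing order of leverage and increase $\theta$ as we go. Whenever an eigenvalue crosses a barrier, we remove it and count it.

Barrier potentials go back to Batson et al. (2012). Subtracting the linear part of a potential to remove the ambient dimension follows Hsu et al. (2012), and exterior algebra was used in matrix concentration by Huang (2018). We need two lemmas. The first handles a single exponent, and the second allows the exponent to increase at no cost.

**Lemma 7.** *Let $y>0$ and $h=(1-e^{-y})/y$. Let $Z$ be the sum of an independent Poisson number of i.i.d. positive semidefinite matrices, each of trace at most $y$. For every symmetric $A$,*
$$\mathbb E\det\big(I+e^{A+h\mathbb EZ-Z}\big)\le\det(I+e^A).$$

*Proof.* Let $\widehat A$ act on $\bigoplus_{j=0}^p\bigwedge^j\mathbb R^p$ by
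$$\widehat A(v_1\wedge\dots\wedge v_j)=\sum_iv_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_j .$$
The map $A\mapsto\widehat A$ is linear. Wedges of orthonormal eigenvectors of $A$ form an orthonormal eigenbasis of $\widehat A$, and the eigenvalues of $\widehat A$ are the subset sums of those of $A$. Hence $\operatorname{tr}e^{\widehat A}=\det(I+e^A)$. Also $0\preceq\widehat A\preceq yI$ whenever $A\succeq0$ and $\operatorname{tr}A\le y$.

Let $\alpha$ be the Poisson mean. For an integer $m>\alpha$, let $Z_1,\dots,Z_m$ be independent, each distributed as a summand with probability $\alpha/m$ and equal to zero otherwise. Since $\log x\le x-1$, and $e^{-x}\le1-hx$ on $[0,y]$,
$$\log\mathbb Ee^{-\widehat Z_i}\preceq\mathbb Ee^{-\widehat Z_i}-I\preceq-\frac hm\,\mathbb E\widehat Z .$$
Lemma 12 now gives the claim with $\sum_iZ_i$ in place of $Z$. As $m\to\infty$, this sum converges to $Z$ in total variation. The determinant lies between $0$ and $\det(I+e^{A+h\mathbb EZ})$, so the inequality passes to the limit. $\square$

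**Lemma 8.** *Fix $b>0$. For $\theta>0$ let $F_\theta(x)=\log(1+e^{\theta(x-b)})$ and*
$$g_\theta=F_\theta(b)-F_\theta(0)-bF_\theta'(0),\qquad\psi_\theta(x)=\frac{F_\theta(x)-F_\theta(0)-xF_\theta'(0)}{g_\theta}.$$

1. *We have $\psi_\theta\ge0$ and $\psi_\theta(0)=0$. Also $\psi_\theta(x)\le x/b$ on $[0,b]$, and $\psi_\theta\ge1$ on $[b,\infty)$.*
2. *If $\theta b\ge2$, then $g_\theta\ge1/4$.*
3. *If $\theta'>\theta$, then $\psi_{\theta'}\le\psi_\theta$ on $(-\infty,b]$.*

*Proof.* Part 1 follows from convexity and $\psi_\theta(b)=1$. For part 2, put $z=\theta b\ge2$. Then
$$g_\theta=\log2-\log(1+e^{-z})-\frac z{1+e^z}\ge\log2-(1+z)e^{-z}\ge\log2-3e^{-2}>\tfrac14 .$$

For part 3, note that $F_\theta''(x)=\theta^2/\big(4\cosh^2(\theta(b-x)/2)\big)$. The ratio $\cosh(\theta s)/\cosh(\theta's)$ is strictly decreasing for $s\ge0$. So $\psi_{\theta'}''/\psi_\theta''$ is strictly increasing on $(-\infty,b]$.

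Let $\chi=\psi_{\theta'}-\psi_\theta$. Since $\chi(0)=\chi'(0)=\chi(b)=0$, Rolle's theorem gives $x_0\in(0,b)$ with $\chi''(x_0)=0$. Thus $\chi$ is concave on $(-\infty,x_0]$ and convex on $[x_0,b]$. On the first interval it lies below its tangent at $0$, so $\chi\le0$. On the second it is convex and nonpositive at both endpoints, so again $\chi\le0$. $\square$

**Proof of Theorem 2.**

*Poissonization.* Replace the number of summands by an independent Poisson variable $N'$ of mean $N$, keeping the factor $1/N$. Adding summands cannot increase $K$, and $\mathbb P\{N'\le N\}\ge1/2$. So the mean and tail probabilities of $K$ in the original model are at most twice those in the Poisson model. This is a standard device (Mitzenmacher & Upfal, 2005), and we work in the Poisson model from now on.

*Levels.* Put
$$y=\log(1/\eta),\qquad h=\frac{1-\eta}y\in(\eta,1),\qquad b=h-\eta,$$
so that $yb=a_\eta$. Let $\alpha=(a_\eta-a)/2$, let $q=a_\eta/(a+\alpha)>1$, and let $\theta_j=(2/b)q^{j-1}$ for $j\ge1$. Fix $\varrho\in(0,1]$, and choose $m$ with $yN/\theta_{m+1}\le\varrho$.

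A summand has level $j\in\{1,\dots,m\}$ if $\theta_j\le yN/\ell<\theta_{j+1}$, and level $0$ otherwise. Let $\Sigma_j=\mathbb E[W\mathbf 1\{\text{level }j\}]$. Let $N_j$ be the number of summands of level $j$, and let $S_j$ be their sum divided by $N$. The pairs $(N_j,S_j)$ are independent, and $\mathbb ES_j=\Sigma_j$.

At level $0$, either $\ell\le\varrho$ or $N/\ell<2/a_\eta$. In the second case $e^{-aN/\ell}\ge e^{-2}$. Hence
$$\operatorname{tr}\Sigma_0\le e^2U(aN)+\varrho . \tag{11}$$
At level $j\ge1$ we have $\theta_j\ell/N\le y$ and $\theta_jb\ge(a+\alpha)N/\ell$. Since $xe^{-\alpha x}\le1/\alpha$, the variable $\Xi=\sum_{j=1}^mN_je^{-\theta_jb}$ satisfies
$$\mathbb E\,\Xi\le N\,\mathbb Ee^{-(a+\alpha)N/\ell}\le U(aN)/\alpha . \tag{12}$$

*Removing eigenvalues.* Define symmetric matrices by
$$T_0'=h\Sigma_0,\qquad T_j'=T_{j-1}+h\Sigma_j-S_j\quad(1\le j\le m).$$
Here $T_j$ is obtained from $T_j'$ by replacing each eigenvalue larger than $b$ by $0$. Let $K_j$ be the number of eigenvalues replaced. Then $T_j\preceq bI$, and
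$$h\,\mathbb EW-\sum_{j=1}^mS_j=T_m+E,\qquad\operatorname{rank}E\le\sum_{j=0}^mK_j .$$
Since $I-\mathbb EW\succeq h(I-\mathbb EW)$ and $S_0\succeq0$,
$$M\succeq hI-T_m-E\succeq\eta I-E .$$
By the min–max principle, $K\le\sum_jK_j$.

*Counting the removals.* Let $\Psi_j=\operatorname{tr}\psi_{\theta_{j+1}}(T_j)\ge0$. Part 1 of Lemma 8 gives
$$K_0+\Psi_0\le(h/b)\operatorname{tr}\Sigma_0 .$$
For $j\ge1$, put $\xi_j=\operatorname{tr}F_{\theta_j}(T_j')-\operatorname{tr}F_{\theta_j}(T_{j-1})$. By part 3 and then part 1 of Lemma 8,
$$
\begin{aligned}
K_j+\Psi_j&\le K_j+\operatorname{tr}\psi_{\theta_j}(T_j)\le\operatorname{tr}\psi_{\theta_j}(T_j')\\
&=\Psi_{j-1}+\frac{\xi_j+F_{\theta_j}'(0)\operatorname{tr}(S_j-h\Sigma_j)}{g_{\theta_j}} .
\end{aligned}
$$
We have $0\le F_{\theta_j}'(0)\le\theta_je^{-\theta_jb}$, $\ \theta_j\operatorname{tr}S_j\le yN_j$ and $g_{\theta_j}\ge1/4$. Summing over $j$ therefore yields
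$$K\le\frac hb\operatorname{tr}\Sigma_0+\sum_{j=1}^m\frac{\xi_j}{g_{\theta_j}}+4y\,\Xi . \tag{13}$$

*Probability bounds.* Condition on the levels before $j$, and apply Lemma 7 with $A=\theta_j(T_{j-1}-bI)$ and $Z=\theta_jS_j$. It shows that $e^{\xi_j}$ has conditional mean at most one. Since $1/(4g_{\theta_j})\le1$, Jensen's inequality gives
$$\mathbb E\xi_j\le0,\qquad\mathbb E\exp\Big(\sum_j\frac{\xi_j}{4g_{\theta_j}}\Big)\le1 .$$
Take expectations in (13), use (11) and (12), and let $\varrho\to0$. This gives
$$\mathbb EK\le\big(e^2h/b+4y/\alpha\big)U(aN).$$

For the tail, Markov's inequality gives $\sum_j\xi_j/g_{\theta_j}\le4t$ with probability at least $1-e^{-t}$. The $N_j$ are independent Poisson variables whose weights in $\Xi$ lie in $[0,1]$, so $\mathbb Ee^\Xi\le e^{2\mathbb E\Xi}$. Hence $\Xi\le2U(aN)/\alpha+t$ with probability at least $1-e^{-t}$.

Substituting in (13), with $\varrho=1\le t$, gives $K\le c(U(aN)+t)$ with probability at least $1-2e^{-t}$. Undoing the Poissonization finishes the proof. $\square$

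**Proof of Theorem 3.** We build a path in which each probe reveals the relative sign of the target across one edge. Missed edges cut the path into pieces whose signs must be learned from the labels.

*Edge probabilities.* Let $Q$ be a nonincreasing function on $(0,1)$ such that $Q(\omega)$ has the law of $\ell^\circ$ when $\omega$ is uniform. Let $s=\lfloor\mathbb E\ell^\circ\rfloor$. Divide $(0,1)$ into consecutive intervals $I_1,\dots,I_{s+1}$ with $\int_{I_j}Q=1$ for $j\le s$ and $\int_{I_{s+1}}Q<1$. For $j\le s$, put $\pi_j=|I_j|$ and $q_j=(1-\pi_j)^N$.

On $I_{j+1}$, the function $Q$ is at most its average $1/\pi_j$ over $I_j$. Thus $U^\circ(N)\le1+\sum_{j\le s}e^{-N\pi_j}$. Also, for $\pi\in[0,1]$,
$$(1-\pi)^N\ge e^{-N\pi}(1-\pi^2)^N\ge e^{-N\pi}(1-N\pi^2)\ge e^{-N\pi}-\pi .$$
Therefore
$$\sum_{j\le s}q_j\ge U^\circ(N)-2 . \tag{14}$$

*The graph.* Take $p=s+d_0$ vertices. Edge $j\le s$ joins vertices $j$ and $j+1$, and the last $d_0-1$ vertices are isolated. Group the edges greedily into consecutive blocks, each with $3\le\sum q_j<4$, leaving a remainder with sum less than $3$.

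Mark vertex $1$, the right endpoint of every block, and the last $d_0-1$ vertices. If $m$ vertices are marked, there are $m-d_0$ blocks. By (14), $U^\circ(N)\le4(m-d_0)+5$, and so
$$d_0+U^\circ(N)\le6m . \tag{15}$$

*The problems.* Inputs are pairs $(x,z)\in\mathbb R^p\times\mathbb R$, and $\phi(x,z)=zx$. Let $\mu$ be uniform on the points $(e_v,1)$ with $v$ marked. For $\sigma\in\{\pm1\}^p$ and $0<a\le1/2$, let $Y\in\{\pm L\}$ have conditional mean $aL\sigma_v$ at $(e_v,1)$. Then $f^*=f_{aL\sigma}$.

Put $b_j=e_j-\sigma_j\sigma_{j+1}e_{j+1}$, and let $\Theta>0$ be a scale chosen below. To draw a probe, draw $\omega$ uniformly. If $\omega\in I_j$ with $j\le s$, use the point $(0,\Theta\sqrt{2Q(\omega)})$ and the direction $(b_j/\sqrt2,0)$. Then (1) gives $V=\Theta\sqrt{Q(\omega)}\,b_j$. Otherwise use the point $(0,0)$ and the direction $(e_1,0)$, so that $V=0$.

Since $b_j^\top\sigma=0$, we have $J_\infty(f^*)=0$. Moreover $\Sigma_\varepsilon=\Theta^2\sum_jb_jb_j^\top$, and the $b_j$ are linearly independent. Hence
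$$\ell\le V^\top\Sigma_\varepsilon^+V\le Q(\omega).$$
The kernel of $\Sigma_\varepsilon$ has dimension $d_0$, so all but $d_0$ eigenvalues of $B$ tend to infinity with $\Theta$. By (9), we can fix $\Theta$ so that $\mathrm{df}\le2d_0$ for every $\sigma$. The family consists of all $\sigma$, with the two values of $a$ specified next.

*The dimension terms.* Take $a^2=\frac18\min(1,m/n)$, and draw $\sigma$ uniformly. The indicators that different edges receive no probe are pairwise negatively correlated, since $(1-\pi_i-\pi_j)^N\le q_iq_j$. By Chebyshev's inequality, a given block has no missed edge with probability at most $1/3$.

Call a marked vertex *free* if its component in the graph of probed edges contains no other marked vertex. A marked vertex borders at most two blocks, so it is free with probability at least $1/3$.

Fix a marked vertex $v$. Reveal $\omega_1,\dots,\omega_N$, the products $\sigma_j\sigma_{j+1}$ on probed edges, and the signs of all other marked vertices. This information determines the sampled points and directions. If $v$ is free, flipping all signs in its component preserves the information, so $\sigma_v$ remains uniform.

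The two possible laws of the labelled sample then have Kullback–Leibler divergence
$$\frac nm\,a\log\frac{1+a}{1-a}\le\frac{4na^2}m\le\frac12 .$$
By Lemma 13, any guess of $\sigma_v$ is wrong with conditional probability at least $1/4$.

So the fraction of marked vertices at which $\hat f$ has the wrong sign has mean at least $1/12$, where zero is read as positive. This fraction is therefore at least $1/24$ with probability at least $1/24$. Consequently, for some $\sigma$,
$$\mathbb P\big\{\|\hat f-f^*\|_\mu^2\ge a^2L^2/24\big\}\ge1/24\ge\delta . \tag{16}$$

*The confidence term.* Now take $a^2=\frac14\min\big(1,\frac1n\log\frac1{4\delta}\big)$ and $\sigma=\pm(1,\dots,1)$. These two problems have the same sampler. Their divergence is at most $4na^2\le\log\frac1{4\delta}$, and their regression functions are at distance $2aL$. By Lemma 13, in one of them $\|\hat f-f^*\|_\mu\ge aL$ with probability at least $\delta$.

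Finally, $\log\frac1{4\delta}\ge\frac12\log\frac1\delta$. Taking the larger of this bound and (16), and using (15), proves (6). $\square$

**Proof of Corollary 4.** The number $V^\top w$ is the value at $X'$ of a polynomial $g$ of degree less than $p$, and $w^\top\Sigma_\varepsilon w=\int g^2d\nu$. By (8),
$$\ell\le\sup_{\deg g<p}\frac{g(X')^2}{\int g^2d\nu}=\sum_{j<p}(2j+1)P_j(X')^2 .$$
For $j\ge1$, we have $\sin\vartheta\,P_j(\cos\vartheta)^2\le2/(\pi j)$ (Szegő, 1975, Theorem 7.3.3). So $\ell\le2p/\sin\vartheta$ when $X'=\cos\vartheta$. Since $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$,
$$U(s)\le2p\int_0^{\pi/2}e^{-s\sin\vartheta/(2p)}\,d\vartheta\le\frac{2\pi p^2}s .$$
Now apply Theorem 1 with $\gamma=1/2$. $\square$

## B. Auxiliary Results

The following standard results were used above.

### B.1. Deviation Inequalities

**Lemma 9.** *Let $\zeta_i\in[0,1]$ be a finite adapted sequence, and let $m_i$ be the conditional mean of $\zeta_i$ given the past. Each of the inequalities $\sum\zeta_i\le2\sum m_i+t$ and $\sum m_i\le2\sum\zeta_i+2t$ holds with probability at least $1-e^{-t}$.*

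This follows from Markov's inequality, because $e^{\zeta_i-2m_i}$ and $e^{m_i/2-\zeta_i}$ have conditional means at most one.

**Lemma 10** (Bousquet, 2002). *Let $Z=\sup_g\sum_ig(X_i)$, where the $X_i$ are i.i.d. and $g$ ranges over a countable class of centred functions with $|g|\le b$ and $\sum_i\mathbb Eg(X_i)^2\le v$. With probability at least $1-e^{-s}$,*
$$Z\le\mathbb EZ+\sqrt{2s(v+2b\,\mathbb EZ)}+bs/3\le2\mathbb EZ+\sqrt{2sv}+4bs/3 .$$
*For a single function, the first bound is Bernstein's inequality.*

**Lemma 11** (Symmetrization and contraction; Ledoux & Talagrand, 1991). *Let the $X_i$ be i.i.d. with law $P$, and let $\epsilon_i$ be independent uniform signs. For a countable, uniformly bounded class,*
$$\mathbb E\sup_g\sum_i(Pg-g(X_i))\le2\,\mathbb E\sup_g\sum_i\epsilon_ig(X_i).$$
*If the functions $\varphi_i$ are $c$-Lipschitz and vanish at zero, then for every bounded set $\mathcal T$ of vectors,*
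$$\mathbb E\sup_{z\in\mathcal T}\sum_i\epsilon_i\varphi_i(z_i)\le c\,\mathbb E\sup_{z\in\mathcal T}\sum_i\epsilon_iz_i .$$

### B.2. Trace and Testing Inequalities

**Lemma 12** (Lieb, 1973; Corollary 3.3 of Tropp, 2012, iterated). *For a fixed symmetric $A$ and independent bounded symmetric random matrices $Z_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{Z_i}\Big).$$
*The map $A\mapsto\operatorname{tr}e^A$ is nondecreasing in the semidefinite order.*

**Lemma 13** (Pinsker and Bretagnolle–Huber; Tsybakov, 2009, Section 2.4). *If two laws have Kullback–Leibler divergence at most $\kappa$, every test between them has average error probability at least*
$$\max\Big\{\tfrac12\big(1-\sqrt{\kappa/2}\big),\ \tfrac14e^{-\kappa}\Big\}.$$

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

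Bachman, P., Farahmand, A.-m., and Precup, D. Sample-based approximate regularization. In *ICML*, 2014. Extended version.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

Brogat-Motte, L., Bona-Pellissier, J., Meanti, G., and Rosasco, L. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

Cabannes, V., Pillaud-Vivien, L., Bach, F., and Rudi, A. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. In *NeurIPS*, 2021.

Cohen, A., Davenport, M. A., and Leviatan, D. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *ITCS*, 2015.

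Doumèche, N. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

Gittens, A. and Tropp, J. A. Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513, 2011.

Hsu, D., Kakade, S. M., and Zhang, T. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

Huang, D. A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices. arXiv:1808.05550, 2018.

Koltchinskii, V. and Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

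Lieb, E. H. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11, 1973.

Mitzenmacher, M. and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.

Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 2022. arXiv:2102.12919.

Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. Local risk bounds for statistical aggregation. In *COLT*, 2023. arXiv:2306.17151.

Srivastava, N. and Vershynin, R. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41, 2013.

Szegő, G. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

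Wahba, G. *Spline Models for Observational Data*. SIAM, 1990.
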